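# The Price of an Accurate Look-Ahead in Asynchronous Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous pipelines can counter stale gradients by evaluating them at a look-ahead point, which predicts the future weights. The prediction is accurate only if the optimizer turns slowly, and the discounted Nesterov method of Ajanthan et al. is designed for this. We ask what such accuracy must cost. Suppose gradients are delayed by $\tau$ steps, every iterate must lie within distance $a$ of its look-ahead, and a minimizer lies within distance $R$. We prove that a Hölder class of convex problems that ordinarily needs $N$ gradients then needs
$$(\tau+1)N+\sqrt{R/a}\;N^{1/4}$$
iterations. This is tight up to constants for Lipschitz functions, and up to $\log^3N$ for every other Hölder class, including smooth functions. The lower bound holds for all randomized methods. The upper bound nests Nesterov's method inside itself about $\log\log N$ times. We also show that, on Lipschitz functions and over a wide range of learning rates, the discounted method is optimal among methods whose look-ahead is equally accurate.

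## 1 Introduction

In asynchronous pipeline parallelism, a stage keeps updating its weights while earlier microbatches are still in flight [1]. Each gradient is therefore computed at weights that have since changed. One remedy is to extrapolate the last update and compute the gradient at the extrapolated point [2, 3].

Ajanthan et al. [4] go further and shape the trajectory so that extrapolation works. They multiply the gradient term of Nesterov's accelerated gradient method (NAG) by $1-\gamma_t$, where $\gamma_t$ is the momentum coefficient. As $\gamma_t\to1$, the gradient pushes the iterate less and less away from the look-ahead point. The rate they state is $O(1/t)$, slower than the $O(1/t^2)$ of NAG.

This raises a question about all optimizers: *how fast can a method converge if its look-ahead has to be accurate?* To our knowledge, it has not been studied. The known lower bounds for delayed gradients [5, 6] let the iterates jump freely.

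Specifically, we keep the update form of [4], allow an arbitrary correction in place of the gradient term, and require its norm to be at most $a$. Travelling a distance $R$ then takes about $\sqrt{R/a}$ steps. Lowering the learning rate of NAG to meet the requirement gives a guarantee of $\sqrt{R/a}\,N$ steps on smooth functions. We show that the correct factor is $N^{1/4}$, up to logarithms.

Our contributions are these:

- We determine the iteration complexity for every delay, every look-ahead accuracy and every Hölder class, up to a factor $\log^3N$. For smooth functions, the new term grows with the target error only as $\varepsilon^{-1/8}$.
- We remove the logarithms for Lipschitz functions, and prove an optimality property of the discounted update of [4].
- We locate the threshold $a\approx R/N^{3/2}$ below which accuracy slows convergence. Extrapolating with polynomials of higher degree does not move it.

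## 2 Preliminaries

We describe the model and then place the update of [4] in it. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1 Problem Setup

As in the analysis of [4], we consider one stage with exact gradients and a fixed delay $\tau\ge0$. A *method* starts from $w_0=w_1=0$ and iterates
$$d_t=\gamma_t(w_t-w_{t-1}),\qquad q_t=w_t+d_t,\qquad w_{t+1}=q_t+h_t. \tag{1}$$
The oracle is queried at the look-ahead point $q_t$. It answers with $f(q_t)$ and a subgradient $\nabla f(q_t)$. The vector $h_t$ and the coefficient $\gamma_{t+1}\in[0,1]$ are arbitrary measurable functions of a random seed and the answers at $q_1,\dots,q_{t-\tau}$.

The vector $h_t$ is the *look-ahead error*. The method has *budget* $a$ if $\|h_t\|\le a$ for all $t$, whatever answers it receives. The budget also controls prediction across the whole delay. For example, if $\gamma_t\equiv1$, then the weight discrepancy $\Delta_t=w_t-w_{t-\tau}$ of [4] satisfies $\|\Delta_t-\tau d_{t-\tau}\|\le a\tau(\tau+1)/2$.

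For $\nu\in[0,1]$, let $\mathcal F_\nu(H,R)$ consist of the convex functions $f:\mathbb R^D\to\mathbb R$ that have a minimizer $w^*$ with $\|w^*\|\le R$ and whose subgradients satisfy
$$\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^\nu .$$
The case $\nu=1$ is the smooth class. For $\nu=0$ we read $0^0=1$, and every subgradient has norm at most $H$.

Write $f^*=f(w^*)$. Let $T^*$ be the least $T$ such that, in every dimension, some method with budget $a$ guarantees $\mathbb E f(w_{T+1})-f^*\le\varepsilon$ on this class. Without delay or budget, the complexity has order
$$N=\big(HR^{1+\nu}/\varepsilon\big)^{2/(1+3\nu)}, \tag{2}$$
see [7, 8].

### 2.2 Discounted Nesterov Method

The iteration analysed in [4] is (1) with $\gamma_1=0$ and
$$\gamma_t=\frac{t-2}{t}\quad(t\ge2),\qquad h_t=-\eta(1-\gamma_t)\nabla f(q_{t-\tau}). \tag{3}$$
We set $h_t=0$ for $t\le\tau$, before the first gradient arrives.

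Ordinary NAG has $h_t=-\eta\nabla f(q_t)$. On $\mathcal F_1(H,R)$ its first correction can have norm $\eta HR$, so the budget forces $\eta\le a/(HR)$. Its guarantee $O(R^2/(\eta T^2))$ then requires $T$ of order at least $\sqrt{R/a}\,N$.

## 3 Method

Our main result separates the cost of the delay from the cost of an accurate look-ahead.

**Theorem 1.** *Let $\nu\in[0,1]$, $\tau\ge0$, $a>0$ and $N\ge2^{16}$. Put $M=(\tau+1)N+\sqrt{R/a}\,N^{1/4}$. Then*
$$cM\le T^*\le CM\log^3N .$$
*If $\nu=0$, then $T^*\le CM$.*

We first explain the lower bound, which suggests how to design a matching method.

### 3.1 The Cost of Turning

The standard hard function hides $n$ directions. It reveals the next one only after the query has moved about $R/n^{3/2}$ along the current one. Momentum built up earlier is nearly orthogonal to a newly revealed direction, so each of these moves starts from rest.

**Proposition 1.** *Let $n\ge2$ and $\delta=R/(8n^{3/2})$, and consider a method with $\|h_t\|\le a_t$ for given numbers $a_t>0$. Suppose $\{1,\dots,T\}$ splits into at most $n-1$ intervals $I$, each satisfying*
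$$|I|\le\tau+1+\tfrac12\sqrt{\delta/\max\nolimits_{t\in I}a_t}.$$
*Let $\hat w$ be any output computed from the seed and all $T$ answers. In every sufficiently large dimension there is a convex, $1$-Lipschitz, $(1/\delta)$-smooth function $\varphi$, with a minimizer of norm $R$, on which*
$$\mathbb E\,\varphi(\hat w)-\min\varphi\ge \frac{R}{8\sqrt n}.$$

The proof is in Appendix A.1. For a constant budget, each direction costs about $\tau+1+\sqrt{\delta/a}$ steps. The fourth root appears because $n\sqrt\delta=\sqrt{R/8}\,n^{1/4}$.

### 3.2 Nested Nesterov Method

A method with budget $a$ can move a distance $d$, starting and ending at rest, in about $2\sqrt{d/a}$ steps. It therefore suffices to find a fast algorithm whose queries $p_i$ make
$$\sum_i\|p_{i+1}-p_i\|^{1/2}$$
small. A path of length $R$ cut into $N$ equal steps gives $\sqrt{RN}$, which is too large. We need a few long moves, with most queries packed closely between them.

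**Routines.** Assume that $f$ is convex and that, for some $L>0$ and $\xi\ge0$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2+\xi\qquad\text{for all }x,y. \tag{4}$$
As in [8, 9], this covers every Hölder class.

A *$(\lambda,n,\phi)$-routine* takes a point $x$, makes $n$ sequential undelayed queries $p_1,\dots,p_n$, and returns vectors $(y,g)$. We require that there exist an affine function $\ell\le f$ with slope $g$, and a number $\rho\ge0$, such that
$$f(y)+\frac\lambda2\|g\|^2+\frac{\rho^2}{2\lambda}\le\ell(x)+n\xi, \tag{R1}$$
$$\|y-x\|\le4\rho, \tag{R2}$$
$$\sum_{i=0}^n\|p_{i+1}-p_i\|^{1/2}\le\phi\sqrt\rho,\qquad p_0=p_{n+1}=x. \tag{R3}$$
Condition (R1) says that the routine acts like a gradient step with learning rate $\lambda$, with a surplus measured by $\rho$. The other two conditions charge all its movement to that surplus. Neither $\ell$ nor $\rho$ needs to be computed.

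The gradient step $g=\nabla f(x)$, $y=x-g/L$ is a $(\frac1{2L},1,0)$-routine. To see this from (4), take the tangent at $x$ for $\ell$, and $\rho=\|g\|/(2L)$.

**Nesting.** Given a $(\lambda,n,\phi)$-routine $\mathcal R$ and an integer $m$, we define a new procedure. On input $x$, set $y_0=x$ and $S_0=0$. For $k=1,\dots,m$, compute
$$\begin{aligned}
z_k&=x-\theta_kS_{k-1}, & \theta_k&=\tfrac\lambda4\big(1-\tfrac k{2m}\big),\\
x_k&=\frac{(k-1)^2y_{k-1}+(2k-1)z_k}{k^2},\qquad & (y_k,g_k)&=\mathcal R(x_k),\\
S_k&=S_{k-1}+(2k-1)g_k .
\end{aligned} \tag{5}$$
Return $(y_m,S_m/m^2)$. This is Nesterov's scheme with $\mathcal R$ in place of the gradient step. The slow decrease of $\theta_k$ creates the surplus that pays for moving between calls.

**Proposition 2.** *For $m\ge12$, the procedure (5) is a $\big(\lambda m^2/8,\ mn,\ 4m^{1/4}\phi+21\sqrt m\big)$-routine.*

The proof is in Appendix A.2. Although $\mathcal R$ is called $m$ times, its movement cost is multiplied only by $4m^{1/4}$.

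**Convergence analysis.** The two movement terms balance when $m$ is comparable to the number of inner queries. We therefore square the loop length from each level to the next.

**Theorem 2.** *Let $J\ge1$ satisfy $12^{2^J-1}\le N$. Nesting the gradient step $J$ times yields a deterministic method, with budget $a$ and $\gamma_t\equiv1$, that reaches error $\varepsilon$ on $\mathcal F_\nu(H,R)$ within*
$$C\,8^J\Big[(\tau+1)N+\sqrt{R/a}\;N^{\frac14\cdot\frac{2^J}{2^J-1}}\Big]$$
*iterations.*

The exponents are $\frac12,\frac13,\frac27,\frac4{15},\dots$, and $J\approx\log_2\log N$ gives the general upper bound of Theorem 1. The proof is in Appendix A.3.

### 3.3 Single-Loop Version for Bounded Gradients

For Lipschitz functions, nesting is unnecessary.

**Theorem 3.** *Consider convex $G$-Lipschitz functions with a minimizer of norm at most $R$.*

*(a) For each $T$, there is a single-loop method with budget $a$ such that*
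$$f(w_{T+1})-f^*\le\frac{2GR^2}{aT^2}+\frac52\,GR\sqrt{\frac{\tau+1}T}.$$

*(b) Let $\tau\ge1$, $T\ge2$ and $\log_2T\le(\eta GT/R)^2\le T/(\tau+1)$. The discounted iteration (3) has $\|h_t\|\le2\eta G/t$ and error at most $4R^2/(\eta T)$. Every method with $\|h_t\|\le2\eta G/t$ has expected error at least $cR^2/(\eta T)$ on some function of the class, in sufficiently large dimension.*

The proof is in Appendix A.4. In this range of learning rates, no method with an equally accurate look-ahead improves on the discounted update by more than a constant factor.

## 4 Related Work

**Delayed gradients.** The term $(\tau+1)N$ is known for Lipschitz and smooth functions [5, 6]. It is attained by waiting for each gradient. Gürbüzbalaban et al. [10] attain the smooth bound up to logarithms without waiting, using an extrapolation proportional to the delay. Ilin and Richtárik [11] analyse the PipeDream schedule itself. These works place no constraint on the look-ahead error.

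**Restricted movement.** The closest result we know is that of Carmon et al. [12]. They show that about $(R/r)^{2/3}$ calls are necessary and sufficient for an oracle that minimizes over balls of radius $r$. Our scale $R/N^{3/2}$ is the same as theirs, and like them we use Nemirovski's hard function, which we smooth in the manner of [7]. In their model, travel between balls and work inside a ball are free. Theorem 2 must pay for both.

Convex body chasing [13] and its uses in optimization [14] control the total distance moved, whereas our budget limits changes of velocity. Romano et al. [15] study how momentum smooths the path of online iterates.

**Acceleration techniques.** Accelerating an inner solver is the idea of Monteiro and Svaiter [16] and of Catalyst [17]. Recursively nested gradient methods appear in [18], for a different purpose. What we add is the invariant (R1)–(R3), which keeps track of movement and loses only constants at each level. The upper bounds in Theorem 3 use known last-iterate averaging arguments [19, 20, 21], which were applied to delays in [22]. The new part of that theorem is their optimality under a budget.

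**Continuous time.** Nesterov's differential equation has rate $1/s^2$ at time $s$ [23], but reparametrizing time gives any polynomial rate [24]. Muehlebach and Jordan [25] obtain lower bounds by normalizing the linearized dynamics at a minimizer. Bounding the acceleration is a different, global way to fix the time scale.

## 5 Consequences

### 5.1 When Accuracy Is Free

**Corollary 1.** *Fix $\tau$, $\nu$ and $p$, let $a=RN^{-p}$, and let $N\to\infty$. If $p<3/2$, then $T^*=O(N)$. If $p>3/2$, then $T^*/N\to\infty$.*

*Proof.* For $p<3/2$, apply Theorem 2 with a fixed $J$ such that $\frac p2+\frac14\cdot\frac{2^J}{2^J-1}\le1$. For $p>3/2$, Theorem 1 gives $T^*\ge cN^{p/2+1/4}$. ∎

At the other extreme, let each iteration last $\Delta s$ seconds and put $a=A\,\Delta s^2$, so that $A$ bounds the applied acceleration. As $\Delta s\to0$ with $\tau$ fixed, $M\Delta s$ tends to $\sqrt{R/A}\,N^{1/4}$. In this limit, the best error after a long time $s$ is $\Theta(HR^2/(As^2))$ for Lipschitz functions, which is the order of Nesterov's equation. For smooth functions it is $HR^6/(A^4s^8)$, up to logarithms.

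### 5.2 Higher-Order Look-Ahead

Fix $K\ge2$. Redefine $q_t$ as the value at $t+1$ of the polynomial of degree at most $K-1$ through the last $K$ iterates, with $w_t=0$ for $t\le1$. Keep $w_{t+1}=q_t+h_t$ and $\|h_t\|\le a$.

**Corollary 2.** *Up to $\log^3N$ and constants depending on $K$, the complexity in this model is*
$$(\tau+1)N+(R/a)^{1/K}N^{1-3/(2K)}.$$

For fixed $\tau$, the two terms balance at $a\approx R/N^{3/2}$ for every $K$.

### 5.3 Strongly Convex Functions

**Corollary 3.** *Consider the $\mu$-strongly convex members of $\mathcal F_1(H,R)$, with $\kappa=H/\mu$ sufficiently large and $\varepsilon\le\mu R^2/8$. With budget $a$,*
$$C\Big[(\tau+1)\sqrt\kappa\,\log\frac{\mu R^2}{\varepsilon}+\sqrt{R/a}\;\kappa^{1/8}\Big]\log^3\kappa$$
*iterations suffice, and $c\sqrt{R/a}\,\kappa^{1/8}$ are necessary.*

Here the cost of the budget does not grow as $\varepsilon\to0$. Corollaries 2 and 3 are proved in Appendix A.5.

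## 6 Conclusion

Requiring look-ahead error at most $a$ adds about $\sqrt{R/a}\,N^{1/4}$ iterations to convex optimization with delayed gradients. For $\nu>0$, we do not know whether the remaining logarithmic factor is needed. Our results concern exact gradients, a single fixed delay and high dimension. The nested method rests while it waits for each gradient. It establishes what is achievable, and we make no empirical claim for it.

## Appendix A: Theoretical Analysis

### A.1 Lower Bound

**Proof of Proposition 1.** Let $e_1,\dots,e_n$ be uniformly random orthonormal vectors in $\mathbb R^D$, independent of the seed. For $1\le j\le n$, define
$$\psi_j(x)=\max\Big\{-\frac R{\sqrt n},\ \max_{i\le j}\big(\langle e_i,x\rangle-4(i-1)\delta\big)\Big\},\qquad
\varphi_j(x)=\min_u\Big\{\psi_j(u)+\frac{\|u-x\|^2}{2\delta}\Big\}.$$
We use the standard properties of the Moreau envelope of a convex $1$-Lipschitz function. The function $\varphi_j$ is convex, $1$-Lipschitz and $(1/\delta)$-smooth. It has the same minimizers and minimum as $\psi_j$, and $\varphi_j\ge\psi_j-\delta/2$. The minimizing $u$ lies within distance $\delta$ of $x$, and $\nabla\varphi_j(x)=(x-u)/\delta$.

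In particular, if $\psi_j=\psi_n$ on the closed ball of radius $\delta$ about $x$, then $\varphi_j$ and $\varphi_n$ have the same value and gradient at $x$. Put $\varphi=\varphi_n$. Its minimum is $-R/\sqrt n$, attained at $-\frac R{\sqrt n}\sum_ie_i$.

*A truncated run.* Let $I_1,I_2,\dots$ be the intervals in order, and let $s_i$ be the first element of $I_i$. Set $s_i=T+1$ if there is no $i$-th interval. Run the method with each query in $I_j$ answered by $\varphi_j$.

In this run, the answers before time $s_i$ depend only on the seed and $e_1,\dots,e_{i-1}$. The same is therefore true of $h_r$ for $r<s_i+\tau$. Given these data, $e_i$ is uniform on the unit sphere of a subspace of dimension $D-i+1$. Hence
$$\mathbb E\langle e_i,h_r\rangle^2\le \frac{a_r^2}{D-n}\qquad(r<s_i+\tau).$$
For large $D$, Markov's inequality and a union bound show that the following event has probability at least $3/4$:
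$$|\langle e_i,h_r\rangle|\le\frac{\delta}{2T^2}\qquad\text{for all }i\le n,\ r\le T\text{ with }r<s_i+\tau. \tag{6}$$

*On this event, the truncated run is the true run.* We have $w_{t+1}-w_t=\gamma_t(w_t-w_{t-1})+h_t$ with $\gamma_t\in[0,1]$. Summing twice gives
$$|\langle e_i,q_t\rangle|\le\sum_{r<t}(t-r+1)\,|\langle e_i,h_r\rangle|. \tag{7}$$
Let $t\in I_j$ and $i\ge j$. The coefficients in (7) sum to at most $T^2$, so the terms covered by (6) contribute at most $\delta/2$.

Other terms occur only when $i=j$ and $s_j+\tau\le r<t$. Write $\bar a=\max_{r\in I_j}a_r$. By the assumption on $|I_j|$, the number $k$ of these terms is at most $\frac12\sqrt{\delta/\bar a}$. They contribute at most
$$\bar a\,k(k+3)/2\le2\bar ak^2\le\delta/2 .$$
Thus $|\langle e_i,q_t\rangle|\le\delta$ for all $i\ge j$.

If $\|x-q_t\|\le\delta$ and $i>j$, it follows that $\langle e_i-e_j,x\rangle\le4\delta$. So the $i$-th affine piece is at most the $j$-th, and $\psi_n(x)=\psi_j(x)$. Every truncated answer is therefore also the answer of $\varphi$. By induction on $t$, the two runs coincide.

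*The error.* In the truncated run, $\hat w$ depends only on the seed and $e_1,\dots,e_{n-1}$. By symmetry, $\langle e_n,\hat w\rangle\ge0$ with probability at least $1/2$. With probability at least $1/4$, this holds together with (6), and then
$$\varphi(\hat w)\ge-4(n-1)\delta-\frac\delta2\ge-4n\delta=-\frac R{2\sqrt n}.$$
The expected error is thus at least $R/(8\sqrt n)$ on average over the $e_i$, and so for some fixed choice of them. ∎

**Lower bound in Theorem 1.** Take $n=\lfloor N/2^{15}\rfloor\ge2$ and $f=\frac H2\delta^\nu\varphi$. Rescaling the answers does not affect the budget, so Proposition 1 applies. Since
$$\|\nabla\varphi(x)-\nabla\varphi(y)\|\le\min\{2,\|x-y\|/\delta\}\le2\big(\|x-y\|/\delta\big)^\nu,$$
we have $f\in\mathcal F_\nu(H,R)$. Whenever the required partition exists, the expected error is at least
$$\frac{HR^{1+\nu}}{128\,n^{(1+3\nu)/2}}=\frac\varepsilon{128}\Big(\frac Nn\Big)^{(1+3\nu)/2}>\varepsilon .$$
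Therefore $T^*>(n-1)\big\lfloor\tau+1+\frac12\sqrt{\delta/a}\big\rfloor\ge cM$. ∎

### A.2 Nesting

**Proof of Proposition 2.** Translate so that $x=0$. Let $\ell_k$ and $\rho_k$ belong to the $k$-th call of $\mathcal R$. Define
$$\Lambda=\frac{\lambda m^2}8,\qquad \ell=\frac1{m^2}\sum_{k=1}^m(2k-1)\ell_k,$$
$$Z^2=\frac1m\sum_{k=1}^m\|z_k\|^2,\qquad Q^2=\sum_{k=1}^mk^2\rho_k^2,\qquad \rho^2=\frac{Z^2}4+\frac{Q^2}8 .$$
The function $\ell$ is a convex combination of the $\ell_k$. Hence $\ell\le f$, and its slope is $g=S_m/m^2$.

*Condition (R1).* Since $\ell_k$ is affine and lies below $f$,
$$k^2\ell_k(x_k)\le(k-1)^2f(y_{k-1})+(2k-1)\ell_k(0)-\theta_k\langle(2k-1)g_k,S_{k-1}\rangle .$$
The last term, including its sign, equals
$$\frac{\theta_k}2\Big(\|S_{k-1}\|^2-\|S_k\|^2+(2k-1)^2\|g_k\|^2\Big).$$
Multiply (R1) for the $k$-th call by $k^2$, and use $\theta_k(2k-1)^2\le\lambda k^2$ to cancel the $\|g_k\|^2$ terms. This gives
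$$k^2f(y_k)-(k-1)^2f(y_{k-1})+\frac{k^2\rho_k^2}{2\lambda}\le(2k-1)\ell_k(0)+\frac{\theta_k}2\big(\|S_{k-1}\|^2-\|S_k\|^2\big)+k^2n\xi .$$
Sum over $k$, using $S_0=0$, $\theta_m=\lambda/8$ and $\theta_k-\theta_{k+1}=\lambda/(8m)$:
$$m^2f(y_m)+\frac\lambda{16}\|S_m\|^2+\frac\lambda{16m}\sum_{k=1}^{m}\|S_{k-1}\|^2+\frac{Q^2}{2\lambda}\le m^2\ell(0)+m^3n\xi .$$
Because $\|z_k\|\le\frac\lambda4\|S_{k-1}\|$, the third term is at least $Z^2/\lambda$. Dividing by $m^2$ yields
$$f(y_m)+\frac\Lambda2\|g\|^2+\frac{\rho^2}{2\Lambda}\le\ell(0)+mn\xi .$$

*Condition (R2).* Unrolling (5) gives
$$k^2y_k=\sum_{j\le k}\big[(2j-1)z_j+j^2(y_j-x_j)\big].$$
We have $\|y_j-x_j\|\le4\rho_j$, $\sum_{j\le k}(2j-1)^2\le4k^3/3$ and $\sum_{j\le k}j^2\le k^3$. By Cauchy–Schwarz and $m\ge12$,
$$\|y_k\|\le\sqrt{\frac mk}\Big(\frac{2Z}{\sqrt3}+\frac{4Q}{\sqrt m}\Big)\le\sqrt{\frac mk}\,\sqrt{\frac{16}3+\frac{128}m}\;\rho\le4\rho\sqrt{\frac mk}. \tag{8}$$
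Taking $k=m$ proves (R2).

*Condition (R3).* The function $\|u-v\|^{1/2}$ is a metric. So the cost of the whole query sequence is at most the cost of the $m$ inner closed tours plus that of the tour $0=x_1,x_2,\dots,x_m,0$. For $k\ge2$,
$$x_k-x_{k-1}=(y_{k-1}-x_{k-1})+\frac{2k-1}{k^2}(z_k-y_{k-1}),$$
and also $\|x_m\|\le\|y_m\|+4\rho_m$. The total cost is therefore at most
$$(\phi+2)\sum_{k=1}^m\sqrt{\rho_k}+\sum_{k=1}^m\sqrt{\frac{2\|z_k\|}k}+\sum_{k=1}^m\sqrt{\frac{2\|y_k\|}k}+\sqrt{\|y_m\|}. \tag{9}$$
For $u_k\ge0$, Hölder's inequality gives
$$\sum_{k\le m}\sqrt{\frac{u_k}k}\le\Big(\sum_ku_k^2\Big)^{1/4}\Big(\sum_{k\le m}k^{-2/3}\Big)^{3/4}\le\Big(27m\sum_ku_k^2\Big)^{1/4}.$$
We bound the four parts of (9) in turn.

- With $u_k=k\rho_k$ and $Q^2\le8\rho^2$, the first sum is at most $(216m\rho^2)^{1/4}\le4m^{1/4}\sqrt\rho$.
- With $u_k=2\|z_k\|$ and $Z^2\le4\rho^2$, the second is at most $(432m^2\rho^2)^{1/4}\le4.6\sqrt{m\rho}$.
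- By (8), the third is at most $\sqrt{8\rho}\,m^{1/4}\sum_{k\le m}k^{-3/4}\le11.4\sqrt{m\rho}$.
- By (8), the last term is at most $2\sqrt\rho$.

Since $8m^{1/4}+2\le5\sqrt m$ for $m\ge12$, the total is at most $(4m^{1/4}\phi+21\sqrt m)\sqrt\rho$. ∎

### A.3 Convergence Analysis

**Proof of Theorem 2.** Set
$$\bar n=16\cdot8^JN,\qquad b=\bar n^{1/(2^J-1)},\qquad r^2=\frac{8^JR^2}{\bar n^3},\qquad L=2Hr^{\nu-1},\qquad \xi=Hr^{1+\nu}.$$
The hypothesis on $J$ and the inequality $J\le2^J-1$ give $12\le b\le128N^{1/(2^J-1)}$.

For $f\in\mathcal F_\nu(H,R)$, convexity gives
$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le H\|y-x\|^{1+\nu}.$$
The right side is at most $\xi$ if $\|y-x\|\le r$, and at most $\frac L2\|y-x\|^2$ otherwise. Thus (4) holds.

*The routine.* Starting from the gradient step, apply Proposition 2 with $m_j=\lfloor b^{2^{j-1}}\rfloor$ for $j=1,\dots,J$. The number of queries is $n=\prod_jm_j$, and
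$$\bar n\ge n\ge\bar n\prod_j\big(1-b^{-2^{j-1}}\big)\ge\bar n\Big(1-\sum_{i\ge1}12^{-i}\Big)=\frac{10}{11}\,\bar n .$$
The resulting learning rate is $\lambda=n^2/(2L\,8^J)$. The movement constants satisfy $\phi_0=0$ and $\phi_j=4m_j^{1/4}\phi_{j-1}+21\sqrt{m_j}$. Induction gives $\phi_j\le7(4^j-1)\,b^{2^j/4}$, so
$$\phi_J+2\le7\cdot4^J(b\bar n)^{1/4}. \tag{10}$$

*Its accuracy.* Run the routine from $x=0$. Since $\ell(w^*)\le f^*$,
$$\ell(0)\le f^*+R\|g\|\le f^*+\frac\lambda2\|g\|^2+\frac{R^2}{2\lambda}.$$
Condition (R1) then implies
$$f(y)-f^*+\frac{\rho^2}{2\lambda}\le\frac{R^2}{2\lambda}+\bar n\xi .$$
Our parameters give $R^2/(2\lambda)=2(\bar n/n)^2\,\bar n\xi$, which lies between $2\bar n\xi$ and $3\bar n\xi$. Hence $\rho^2\le\frac32R^2$. Moreover, by (2),
$$f(y)-f^*\le4\bar n\xi=4\cdot8^{J(1+\nu)/2}\,(16\cdot8^J)^{-(1+3\nu)/2}\,\varepsilon\le\varepsilon .$$

*Its execution within the budget.* Take $\gamma_t\equiv1$. Say that the method is at rest at $p$ if $w_t=w_{t-1}=p$, in which case it queries $p$.

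To move by $v\ne0$, let $U=\lceil\sqrt{\|v\|/a}\,\rceil$. Apply $h=v/U^2$ for $U$ steps, and then $h=-v/U^2$ for $U$ steps. This respects the budget. The increments are $v/U^2$ times $1,\dots,U,U-1,\dots,0$, so the method ends at rest at $p+v$.

Visit $p_1,\dots,p_n,y$ in this way, resting for $\tau+1$ steps at each $p_i$ to receive its answer. Then remain at $y$. By (R2) and (R3), the number of iterations is at most
$$(n+1)(\tau+3)+2(\phi_J+2)\sqrt{\rho/a}.$$
Substitute (10) and the bounds on $b$, $n$ and $\rho$. Since $4^J8^{J/4}\le8^J$, the theorem follows. ∎

**General upper bound in Theorem 1.** Choose the largest $J$ with $12^{2^J-1}\le N$. Then $8^J\le(1+\log_{12}N)^3$. Also $N<12^{2^{J+1}-1}\le12^{3(2^J-1)}$, so $N^{1/(2^J-1)}\le12^3$. Theorem 2 gives $T^*\le CM\log^3N$. ∎

### A.4 Bounded Gradients

**Proof of Theorem 3.** Let the weights be either $\omega_t=t$ or $\omega_t=1$. Put $\Omega_t=\sum_{s\le t}\omega_s$, $\lambda_t=\Omega_t/\omega_t$ and $g_t=\nabla f(q_t)$. For $\sigma>0$, run (1) with
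$$\gamma_1=0,\qquad\gamma_{t+1}=\frac{\lambda_t-1}{\lambda_{t+1}}\in[0,1],\qquad h_t=-\frac{\sigma\omega_{t-\tau}}{\lambda_t}\,g_{t-\tau},$$
where $h_t=0$ for $t\le\tau$.

The points $z_t=w_t+\lambda_td_t$ satisfy $z_{t+1}=z_t+\lambda_th_t$ and $\Omega_tq_t=\Omega_{t-1}w_t+\omega_tz_t$. Convexity at $q_t$, together with $f(w_{t+1})\le f(q_t)+G\|h_t\|$, gives
$$\Omega_t\big(f(w_{t+1})-f^*\big)-\Omega_{t-1}\big(f(w_t)-f^*\big)\le\omega_t\langle g_t,z_t-w^*\rangle+\sigma G^2\omega_t^2 .$$
Let $\tilde z_t=-\sigma\sum_{s<t}\omega_sg_s$. Then $\|z_t-\tilde z_t\|\le\sigma\tau G\omega_t$, and
$$\omega_t\langle g_t,\tilde z_t-w^*\rangle=\frac{\|\tilde z_t-w^*\|^2-\|\tilde z_{t+1}-w^*\|^2}{2\sigma}+\frac\sigma2\,\omega_t^2\|g_t\|^2 .$$
Summing over $t$, we obtain
$$\Omega_T\big(f(w_{T+1})-f^*\big)\le\frac{R^2}{2\sigma}+\Big(\tau+\frac32\Big)\sigma G^2\sum_{t\le T}\omega_t^2 . \tag{11}$$

*(a)* Take $\omega_t=t$. Then $\lambda_t=(t+1)/2$ and $\|h_t\|\le2\sigma G$. By (11), the error is at most $R^2/(\sigma T^2)+\frac32(\tau+1)\sigma G^2T$. The claim follows with
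$$\sigma=\min\Big\{\frac a{2G},\ \frac R{G\sqrt{(\tau+1)T^3}}\Big\}.$$
With $G=H$, the error is at most $\varepsilon=HR/\sqrt N$ once $T\ge25(\tau+1)N+2\sqrt{R/a}\,N^{1/4}$. This also completes the case $\nu=0$ of Theorem 1.

*(b)* The choice $\omega_t=1$, $\sigma=2\eta$ is exactly (3), and $\|h_t\|\le2\eta G/t$. Put $X=\eta GT/R$. By (11) and $X^2\le T/(\tau+1)$,
$$f(w_{T+1})-f^*\le\frac{R^2}{4\eta T}+(2\tau+3)\eta G^2\le\frac{4R^2}{\eta T}.$$

For the lower bound, use Proposition 1 with $a_t=2\eta G/t$ and $n=\lceil56^4X^2\rceil$. Each range $[2^i,2^{i+1})\cap[1,T]$ splits into at most $1+2\sqrt{2^{i+1}\eta G/\delta}$ admissible intervals. Their total number is at most
$$1+\log_2T+7\sqrt{2\eta GT/\delta}=1+\log_2T+28\sqrt X\,n^{3/4}\le1+X^2+\frac n2\le n-1 .$$
On $G\varphi$, the expected error is therefore at least $GR/(8\sqrt n)\ge cR^2/(\eta T)$. ∎

### A.5 Extensions

**Proof of Corollary 2.** Here $h_t$ is the $K$-th backward difference of $w$ at $t+1$, so
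$$q_t=\sum_{r<t}\binom{t-r+K-1}{K-1}h_r .$$
The last $k\ge1$ coefficients sum to $\binom{k+K}K-1\le(2k)^K$. The proof of Proposition 1 therefore applies with tolerance $\delta/(2(2T)^K)$ in (6), and with intervals of length at most $\tau+1+\frac12(\delta/(2a))^{1/K}$. Choosing $n$ and $f$ as in Appendix A.1 gives the lower bound.

For the upper bound, say that the method is at rest when its last $K$ iterates agree. To move by $v\neq0$, let $U=\lceil2(\|v\|/a)^{1/K}\rceil$. For $i=0,\dots,K-1$ in turn, apply $h=(-1)^i\binom{K-1}iv/U^K$ for $U$ steps. This respects the budget. The displacements have generating function
$$\frac v{1-\zeta}\Big(\frac{1+\zeta+\dots+\zeta^{U-1}}U\Big)^K,$$
whose coefficients equal $v$ from index $K(U-1)$ onward. So the method is at rest at its target after $KU$ steps.

Let $v_0,\dots,v_n$ be the moves of Appendix A.3 with the largest admissible $J$. There $n\le CN\log^3N$ and $\sum_i\|v_i\|^{1/2}\le C\sqrt R\,N^{1/4}\log^3N$. By Hölder's inequality,
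$$\sum_i\|v_i\|^{1/K}\le(n+1)^{1-2/K}\Big(\sum_i\|v_i\|^{1/2}\Big)^{2/K}\le CR^{1/K}N^{1-3/(2K)}\log^3N .$$
Waiting and rounding add at most $(n+1)(\tau+1+K)$ steps. ∎

**Proof of Corollary 3.** Run the method of Appendix A.3 with target error $\mu R^2/8$, so that $N=\sqrt{8\kappa}$. By strong convexity, it ends at rest within distance $R/2$ of the minimizer. Repeat from there with radii $R/2,R/4,\dots$. After $O(\log(\mu R^2/\varepsilon))$ rounds, the error is at most $\varepsilon$. The square roots of the radii sum to $O(\sqrt R)$, which gives the upper bound.

For the lower bound, take $n=\lfloor\sqrt{\kappa/128}\rfloor$ and $f=\frac H2\delta\varphi+\frac\mu2\|\cdot\|^2$. This function is $H$-smooth and $\mu$-strongly convex. Its minimizer has norm at most $R$, because $\varphi$ has a minimizer of norm $R$. Answers for $f$ can be computed from answers for $\varphi$, so Proposition 1 applies whenever $T\le(n-1)\lfloor\tau+1+\frac12\sqrt{\delta/a}\rfloor$. It gives
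$$\mathbb Ef(w_{T+1})-f^*\ge\frac{HR^2}{128n^2}-\frac{\mu R^2}2\ge\frac{\mu R^2}2>\varepsilon .$$
Since $n\sqrt\delta\ge c\sqrt R\,\kappa^{1/8}$, the claim follows. ∎
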